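\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal T}
\newcommand{\Ch}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\spr}{\mathrm{SPR}}
\newcommand{\tbr}{\mathrm{TBR}}
\newcommand{\nni}{\mathrm{NNI}}

\title[A lower bound for the consistency of MRP]{A logarithmic lower bound for the consistency of MRP under prune-and-regraft error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the exponential model of phylogenetic error, an input tree at distance $d$ from the true tree has probability proportional to $e^{-\beta d}$. Steel and Rodrigo showed that matrix representation with parsimony (MRP) can be inconsistent when $\beta$ is close to zero. They asked whether a fixed lower bound on $\beta$ restores consistency for any number of taxa. We show that it does not, for any metric that is at most the subtree prune and regraft (SPR) distance. Suppose that the input trees are unrooted, fully-resolved and on the same $n$ taxa, and that $\beta\le\frac1{66}\log n$. Then, for almost every true tree, MRP applied to unlimited data misses at least $(\frac1{12}-o(1))n$ true splits. The order $\log n$ is best possible: for the SPR and the tree bisection and reconnection distances, the value of $\beta$ needed to guarantee consistency is $\Theta(\log n)$. For the nearest neighbour interchange distance, on the other hand, $\beta\ge 10$ suffices for every $n$. The lower bound applies to any distribution of input trees in which one SPR move has a limited effect on the probability of a tree.
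\end{abstract}

\maketitle

\section{Introduction}

Matrix representation with parsimony \citep[MRP;][]{baum,ragan} is one of the oldest and most familiar ways of combining phylogenetic trees. Each split of each input tree is coded as a binary character, and a most parsimonious tree for these characters is returned. Since the input trees contain errors, one would like to know how much error the method can absorb, and whether the answer changes as the trees become large.

\citet{sr} studied this problem under a model in which the probability of an input tree is proportional to $e^{-\beta d}$, where $d$ is its distance from the true tree. Maximum likelihood (ML) is statistically consistent in this model for every metric and every $\beta>0$. (The likelihood must include a normalising constant that can depend on tree shape; see \citealp{bs}.) For MRP, Steel and Rodrigo gave a six-taxon example of inconsistency with $\beta$ close to $0$. They also noted that MRP is consistent once $\beta$ is large in relation to the number of taxa, and asked whether some $s\in(0,1)$ makes it consistent for all $\beta\ge s$ on taxon sets of every size. They raised this question after discussing the subtree prune and regraft (SPR) and tree bisection and reconnection (TBR) metrics. These are metrics under which MRP might be expected to do well, since it closely resembles the corresponding median trees \citep{bb}.

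We are not aware of a published answer. Later work has given convergence rates for ML supertrees \citep{hd}, and has shown that MRP can be inconsistent under a different model, the multispecies coalescent \citep{wd}. Effects of tree shape have been documented for supertree methods by \citet{wilk}, and for parsimony on uniformly random characters by \citet{fghs}. In the exponential model with a large $\beta$, however, the true tree is far more probable than any other, and it is not clear that a bias due to shape can survive.

In this paper, we show that the bias prevails on large trees. For every metric $d\le d_{\spr}$, and for $\beta$ as large as a constant multiple of $\log n$, MRP is inconsistent on almost every unrooted tree with $n$ taxa, and it loses a positive fraction of the true splits (Theorem~\ref{answer}). Thus no finite $s$ exists for these metrics. The proof uses just one property of the model, namely that an SPR move changes the probability of a tree by a factor of at most $e^\beta$. We show that this property makes the large splits of an input tree behave, for the purposes of parsimony, like random subsets of the taxa.

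We then show that two features of this result cannot be improved. For SPR and TBR, a larger multiple of $\log n$ does give consistency (Theorem~\ref{upper}), although our two constants do not match. Also, SPR cannot be replaced by the nearest neighbour interchange (NNI) metric, for which a constant $\beta$ suffices (Theorem~\ref{nni}).

\subsection{Terminology}

All trees are unrooted and fully-resolved, with a leaf set $X$ of size $n\ge4$, unless we say otherwise. We write $\T|Y$ for the tree induced by $\T$ on $Y\subseteq X$. A set $A$ is a {\em side} of $\T$ if $A|(X-A)$ is a split of $\T$; trivial splits are included. The {\em pendant subtree} on a side $A$ is a rooted tree with $2|A|-1$ edges, counting the edge that joins it to the rest of $\T$.

An SPR move detaches the pendant subtree on some side $A$ and reattaches it to an edge of $\T|(X-A)$. A TBR move joins $\T|A$ to $\T|(X-A)$ by a new edge placed anywhere. An NNI move contracts an interior edge and resolves the resulting vertex in one of the two other ways. The associated distances satisfy $d_{\tbr}\le d_{\spr}\le d_{\nni}$ \citep[see][]{as}.

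For $A\subseteq X$, let $l(A,\T)$ be the parsimony score on $\T$ of the character that gives state $1$ to $A$ and state $0$ to $X-A$. Let $L(\T',\T)$ be the sum of these scores over the splits of $\T'$. An {\em MRP tree} for the profile $(\T_1,\ldots,\T_k)$ is a tree $\T$ that minimises $\sum_i L(\T_i,\T)$.

Logarithms are natural. The constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Smooth models of phylogenetic error}

Let the input trees be independent copies of a random tree $\T'$ on $X$ with distribution $\PP$. In the {\em exponential model} with generating tree $\T_0$, metric $d$ and parameter $\beta>0$, we have
\begin{equation}\label{model}
\PP[\T'=\T]=\alpha\exp(-\beta d(\T,\T_0)),
\end{equation}
where $\alpha$ is a normalising constant. For any $\PP$, let $w(A)$ be the probability that $A$ is a side of $\T'$. The expected score of a candidate tree $\T$ is
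$$\mu(\T)=\EE[L(\T',\T)]=\frac12\sum_A w(A)\,l(A,\T).$$
By the strong law of large numbers, with probability $1$, every MRP tree minimises $\mu$ once $k$ is large enough. So MRP is consistent if $\T_0$ is the only minimiser of $\mu$, and inconsistent if $\T_0$ is not a minimiser. Let $s_d(n)$ be the infimum of those $s>0$ for which MRP is consistent under (\ref{model}) for every $\beta\ge s$ and every $\T_0$ on $n$ taxa.

For $K\ge1$, we say that $\PP$ is {\em $K$--smooth} if the probabilities of any two trees that are one SPR move apart differ by a factor of at most $K$. By the triangle inequality, the model (\ref{model}) is $e^\beta$--smooth whenever $d\le d_{\spr}$. This covers $d_{\spr}$, $d_{\tbr}$ and the maximum parsimony distance \citep{fk,mw}.

A uniformly random tree has on the order of $\sqrt n$ splits with two large sides. Smoothness is enough to force similar behaviour.

\begin{proposition}\label{sizes}
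Suppose that $\PP$ is $K$--smooth.
\begin{itemize}
\item[(i)] For every real $s\ge1$,
$$\sum_{|A|\le n/2}w(A)\min\{|A|,s\}=O(n\sqrt{Ks}).$$
\item[(ii)] If $n\ge10$, then
$$\sum_{n/20\le|A|\le 2n/5}w(A)=\Omega(K^{-3/2}\sqrt n).$$
\end{itemize}
\end{proposition}

\begin{proof}
For distinct leaves $a,b$, let $\Ch$ be the set of sides of $\T'$ that contain $a$ but not $b$. These sides form a chain, with one member for each edge on the path from $a$ to $b$.

Fix sets $A\subsetneq A'$ with $a\in A$ and $b\notin A'$, and put $j=|A'|-|A|$. Group the trees that have both $A$ and $A'$ as sides according to their restriction to $A'$ and their pendant subtree on $X-A'$. Each group has $2j-1$ members, since the latter subtree may be attached to any edge of the pendant subtree on $A'-A$ in the restriction. The members of a group are pairwise one SPR move apart, and they have the same sides containing $A'$. In exactly one of them, $A$ and $A'$ are consecutive in $\Ch$, an event that we write as $A\prec A'$. Hence, for any event $E$ determined by the members of $\Ch$ that contain $A'$,
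\begin{equation}\label{consec}
K^{-1}j\,\PP[A\prec A',\,E]\ \le\ \PP[A,A'\in\Ch,\,E]\ \le\ 2Kj\,\PP[A\prec A',\,E].
\end{equation}

For Part (i), let $N_s\ge1$ count the members of $\Ch$ of size at most $s$. The differences $j$ between consecutive members add up to at most $s$, so summing (\ref{consec}) gives $\EE\binom{N_s}2\le2Ks$. Thus $\EE[N_s]\le1+2\sqrt{Ks}\le3\sqrt{Ks}$. A set $A$ is counted by $|A|(n-|A|)$ ordered pairs $(a,b)$, so summing over these pairs gives
\begin{equation}\label{small}
\sum_{|A|\le\min\{s,n/2\}}w(A)|A|\le6n\sqrt{Ks}.
\end{equation}
For $i\ge1$, the sets with $2^{i-1}s<|A|\le2^is$ satisfy $s\le 2^{1-i}|A|$. By (\ref{small}) with $2^is$ in place of $s$, they contribute at most $12\cdot2^{-i/2}n\sqrt{Ks}$ to the sum in (i). Summing over $i$ proves Part (i).

For Part (ii), let $N$ count the members of $\Ch$ with size in $[n/20,2n/5]$. Let $Z$ be the difference between the largest and smallest of these sizes, with $Z=0$ if $N=0$. The first inequality in (\ref{consec}) gives $\EE[N^2]\ge\EE[Z]/K$. The second, applied to the two smallest members of each triple, gives $\EE\binom N3\le2Kn\,\EE[N]$. Since $N^3\le27\binom N3+4N$, the Cauchy--Schwarz inequality yields
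\begin{equation}\label{moments}
(\EE[Z]/K)^2\le(\EE[N^2])^2\le\EE[N]\,\EE[N^3]\le58Kn\,(\EE[N])^2.
\end{equation}

It remains to choose $a$ and $b$. In any tree, start with the complement of a leaf and repeatedly pass to the larger of its two child subtrees. The size falls by a factor of at most $2$ at each step, so we meet sides $S\supset S'$ with $n/5<|S|\le2n/5$ and $n/20<|S'|\le n/10$. If $a\in S'$ and $b\notin S$, then $Z\ge n/10$. This holds for a fraction at least $3/100$ of the ordered pairs. By averaging, some fixed pair has $\EE[Z]\ge3n/1000$. The sum in (ii) is at least $\EE[N]$, so (\ref{moments}) completes the proof.
\end{proof}

\section{The expected MRP score and tree shape}

For a function $f$ on the subsets of $X$, let $\bar f(p)$ be its mean on a random subset $R$ that contains each leaf independently with probability $p$. Suppose that adding or removing one leaf changes $f$ by at most $1$. If $|A|=pn$, then
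\begin{equation}\label{trivial}
|f(A)-\bar f(p)|\le\EE|A\triangle R|=2p(1-p)n.
\end{equation}
This applies to $l(\cdot,\T)$, whose mean we denote by $\bar l(p,\T)$. Define
$$\bar\mu(\T)=\frac12\sum_Aw(A)\,\bar l(|A|/n,\T).$$
The quantity $\bar\mu(\T)$ is unchanged when the leaves of $\T$ are relabelled. The next result shows that it is close to the expected MRP score for every $\T$, including the generating tree.

\begin{theorem}\label{shape}
If $\PP$ is $K$--smooth and $K\le n^{1/5}$, then every tree $\T$ on $X$ satisfies
$$|\mu(\T)-\bar\mu(\T)|=O(K^{2/3}n^{22/15}).$$
\end{theorem}

\begin{proof}
We approximate the parsimony score by a sum of terms that each involve few leaves, and then apply Proposition~\ref{equi} of the Appendix.

Put $\eta=K^{1/3}n^{-1/15}\le1$ and $r=\lceil1/\eta\rceil$. Root $\T$ at a leaf. While the root component has more than $2r$ leaves of $X$, delete the edge above a lowest vertex that has at least $r$ of these leaves at or below it. At most $\eta n$ edges are deleted, and each component of the resulting forest contains at most $2r\le4/\eta$ leaves. Let $f(A)$ be the parsimony score of $A$ on this forest. Then $f$ is a sum over the components, one leaf changes it by at most $1$, and
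$$0\le l(A,\T)-f(A)\le\eta n.$$

Call $A$ {\em atypical} if $|f(A)-\bar f(|A|/n)|>\eta n$. For every other set $A$, the last display and (\ref{trivial}) give
$$|l(A,\T)-\bar l(|A|/n,\T)|\le2\min\{|A|,\,n-|A|,\,\eta n\}.$$
By Proposition~\ref{sizes}(i), these sets contribute $O(n\sqrt{K\eta n})$ to $|\mu(\T)-\bar\mu(\T)|$. By (\ref{trivial}), and Proposition~\ref{equi} with $m=2r$, the atypical sets contribute at most
$$\frac1n\sum_{A\text{ atypical}}w(A)|A|(n-|A|)=O(nK^3\eta^{-7}).$$
For our choice of $\eta$, both contributions are $O(K^{2/3}n^{22/15})$.
\end{proof}

\section{Statistical inconsistency of MRP on large taxon sets}

We now identify a common feature of tree shape that $\bar\mu$ penalises. A {\em ladder edge} is an interior edge each of whose ends is adjacent to exactly one leaf. Let $g(\T)$ be the number of ladder edges of $\T$. For example, a caterpillar tree with $n\ge5$ leaves has $n-5$ ladder edges.

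\begin{proposition}\label{ladder}
For every tree $\T$, there is a tree $\T^*$ such that, for all $p\in[0,1]$ and $q=1-p$,
$$\bar l(p,\T)-\bar l(p,\T^*)\ge\frac{g(\T)}{32}\,p^2q^2(q-p)^2.$$
\end{proposition}

\begin{proof}
By symmetry, we may assume that $p\le q$. For a rooted tree $B$, let $B_0$, $B_1$ and $B_*$ be the probabilities that the algorithm of \citet{fitch} assigns the sets $\{0\}$, $\{1\}$ and $\{0,1\}$ to its root. Put $\kappa(B)=pB_0-qB_1$. We claim that $\kappa(B)\ge0$ and $B_*\le\frac12$, and that
\begin{equation}\label{kappa}
\kappa(B)\ge pq(q-p)/4\quad\text{if $B$ has at least two leaves.}
\end{equation}
A single leaf has $\kappa(B)=B_*=0$. Otherwise, let $U$ and $V$ be the two child subtrees of $B$. By induction, $U_1\le(p/q)U_0$ and $U_0+U_1\ge\frac12$, so $U_0\ge q/2$; the same holds for $V$. Since $U_0\ge U_1$ and $V_0\ge V_1$,
$$B_*=U_0V_1+U_1V_0\le\tfrac12(U_0+U_1)(V_0+V_1)\le\tfrac12.$$
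Also, $B_i=U_iV_i+U_iV_*+U_*V_i$ for $i=0,1$, and so
$$\kappa(B)=pU_0V_0-qU_1V_1+V_*\kappa(U)+U_*\kappa(V)\ge U_0V_0\,\frac{p(q-p)}q.$$
This proves the claim.

Now take a ladder edge, with a leaf $u$ and a subtree $U$ at one end, and a leaf $v$ and a subtree $V$ at the other. Both subtrees have at least two leaves. Perform the NNI move that makes $\{u,v\}$ a cherry. If the root of $U$ or $V$ has Fitch set $\{0,1\}$, the parsimony score is unchanged. Otherwise, each of $u,v,U,V$ has a single state. The score falls by $1$ if these states satisfy $u=v\ne U=V$, rises by $1$ if $u=U\ne v=V$, and is unchanged in all other cases. The four states are independent, so the expected saving is
$$p^2U_0V_0+q^2U_1V_1-pq(U_0V_1+U_1V_0)=\kappa(U)\kappa(V)\ge\frac{p^2q^2(q-p)^2}{16},$$
by (\ref{kappa}).

The ladder edges of $\T$ form disjoint paths, so we can choose at least $g(\T)/2$ of them that share no vertex. The move at one chosen edge leaves the others as ladder edges. Let $\T^*$ be the result of performing all of these moves.
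\end{proof}

\begin{theorem}\label{main}
Suppose that the input trees are sampled independently from a $K$--smooth distribution on trees with $n$ leaves. Then, with probability $1$, for all sufficiently large $k$, every MRP tree $\T$ satisfies
$$g(\T)=O(K^{13/6}n^{29/30}).$$
\end{theorem}

\begin{proof}
The bound is trivial if $n<10$ or $K>n^{1/5}$. Otherwise, let $\T$ minimise $\mu$, and take $\T^*$ from Proposition~\ref{ladder}. Every term of $\bar\mu(\T)-\bar\mu(\T^*)$ is non-negative, and $p^2q^2(q-p)^2$ is bounded away from $0$ for $p\in[\frac1{20},\frac25]$. Proposition~\ref{sizes}(ii) therefore gives
$$\bar\mu(\T)-\bar\mu(\T^*)=\Omega\big(g(\T)K^{-3/2}\sqrt n\big).$$
Since $\mu(\T)\le\mu(\T^*)$, Theorem~\ref{shape} shows that the same difference is $O(K^{2/3}n^{22/15})$. Comparing the two bounds gives the result.
\end{proof}

Theorem~\ref{main} does not mention a generating tree. It says that there are shapes to which MRP cannot converge under any sufficiently smooth distribution. Almost all trees have such a shape.

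\begin{theorem}\label{answer}
For every $\epsilon>0$, there is an $n_0$ with the following property. Suppose that $n\ge n_0$, that $d\le d_{\spr}$, and that $0<\beta\le\frac1{66}\log n$. Then, under the exponential model (\ref{model}), with probability $1$ and for all sufficiently large $k$, every MRP tree lacks:
\begin{itemize}
\item[(i)] at least $(\frac13-\epsilon)n$ splits of $\T_0$, if $\T_0$ is a caterpillar;
\item[(ii)] at least $(\frac1{12}-\epsilon)n$ splits of $\T_0$, for all but a fraction $\epsilon$ of the trees $\T_0$ on $X$.
\end{itemize}
Moreover, $s_d(n)\ge\frac1{65}\log n-O(1)$ for every metric $d\le d_{\spr}$.
\end{theorem}

\begin{proof}
The model is $K$--smooth with $K=e^\beta\le n^{1/66}$. By Theorem~\ref{main}, the MRP trees $\T$ eventually satisfy $g(\T)=O(n^{1979/1980})=o(n)$.

A ladder edge of $\T_0$ and the two interior edges next to it have sides of the form $A\subset A\cup\{u\}\subset A\cup\{u,v\}$. If all three are sides of $\T$, then the middle one gives a ladder edge of $\T$. Each split of $\T_0$ occurs in at most three such triples. Thus $\T$ lacks at least $(g(\T_0)-g(\T))/3$ splits of $\T_0$, which proves (i).

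For (ii), choose $\T_0$ uniformly from the $b(n)=(2n-5)!!$ trees on $X$. A given pair of leaves sits at the ends of a ladder edge in exactly $2(n-5)b(n-2)$ trees, namely those obtained by attaching the pair, in either order, to an interior edge of a tree on the other leaves. In the same way, two disjoint pairs both do so in at most $4(n-5)(n-7)b(n-4)$ trees. Each ladder edge meets at most two others. Hence
$$\EE[g(\T_0)]=(\tfrac14+o(1))n\quad\text{and}\quad\EE[g(\T_0)^2]\le(\tfrac1{16}+o(1))n^2.$$
By Chebyshev's inequality, $g(\T_0)/n\to\frac14$ in probability, and (ii) follows.

Finally, if $\beta=\frac1{65}\log n-c>0$ for a sufficiently large absolute constant $c$, then the bound in Theorem~\ref{main} is less than $n-5$. MRP is then inconsistent when $\T_0$ is a caterpillar.
\end{proof}

\section{Statistical consistency of MRP for large $\beta$}\label{positive}

We first show that the logarithmic order in Theorem~\ref{answer} is correct.

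\begin{theorem}\label{upper}
Under the exponential model (\ref{model}), MRP is consistent for every $\T_0$ if $d=d_{\spr}$ and $\beta\ge\log(4n^3)$, or if $d=d_{\tbr}$ and $\beta\ge\log(2n^4)$. Consequently, $s_d(n)=\Theta(\log n)$ for both metrics.
\end{theorem}

\begin{proof}
A tree has fewer than $2n$ edges, each of which allows at most $2n$ SPR moves and at most $n^2$ TBR moves. In either case, the assumption on $\beta$ therefore gives $\PP[d(\T',\T_0)=r]\le\alpha n^{-r}$, where $\alpha=\PP[\T'=\T_0]$.

Let $\T\ne\T_0$. Then $L(\T_0,\T)-L(\T_0,\T_0)\ge1$. One TBR move changes the parsimony score of any character by at most $1$ \citep[Lemma 5.1]{bryant}. So if $d(\T',\T_0)=r$, each of the $n-3$ non-trivial splits of $\T'$ has score at most $r+1$ on $\T_0$, and score at least $1$ on $\T$. It follows that
$$\mu(\T)-\mu(\T_0)\ge\alpha\Big(1-(n-3)\sum_{r\ge1}rn^{-r}\Big)=\alpha\,\frac{n+1}{(n-1)^2}>0.$$
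The last assertion now follows from Theorem~\ref{answer}.
\end{proof}

For the NNI metric, the outcome is different.

\begin{theorem}\label{nni}
Under the exponential model (\ref{model}) with $d=d_{\nni}$ and $\beta\ge10$, MRP is consistent for every $n$ and every $\T_0$.
\end{theorem}

\begin{proof}
We begin with a counting bound of a kind due to \citet{stt}; see also \citet{ltz}. It states that sequences of $r$ NNI moves, applied to a tree with $j$ interior edges, produce at most $4^{j+1}32^r$ trees.

To see this, regard a move as destroying the two ends of an edge and creating two new vertices. Mark each of the $j+1$ initial interior vertices with the incident edge across which it will be destroyed, or with `never'. There are at most $4^{j+1}$ markings. Fix a marking that arises from a sequence of $r\ge1$ moves. Some edge is marked by both of its ends; fix one such edge. In any sequence with this marking, these two ends are destroyed by the same move. Earlier moves involve neither vertex, so this move commutes with them and can be made first. There are $2$ choices for the move and $16$ for the marks of the new vertices. The bound follows by induction on $r$.

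For each tree $\T'$, fix a shortest NNI sequence from $\T_0$ to $\T'$. A move changes the split of just one edge, so we can identify the edges of all trees in the sequence with those of $\T_0$. The edges across which moves are made form a subforest of $\T_0$, whose components we call {\em clusters}. A cluster $F$ with $j$ edges divides $X$ into $j+3$ parts, which are the leaf sets of the subtrees of $\T_0$ hanging from $F$. The moves in $F$ form an NNI sequence on the small tree that has these parts as its leaves, and they commute with the moves in other clusters.

Suppose that $r\ge j$ moves are made in $F$. Omitting them produces a tree $\T''$ with $d(\T'',\T_0)\le d(\T',\T_0)-r$, so the probability of $\T'$ is at most $e^{-\beta r}$ times that of $\T''$. Given $F$ and the final small tree, $\T''$ determines $\T'$. Hence each choice of $F$, $r$ and final small tree has probability at most $e^{-\beta r}$. The number of connected sets of $j$ edges that contain a given edge $x$ is at most the $j$th Catalan number, and so at most $4^j$. Let $J_x$ be the number of edges in the cluster containing $x$, with $J_x=0$ if there is none. For $j\ge1$ and $\beta\ge10$, we obtain
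\begin{equation}\label{peierls}
\PP[J_x=j]\le4^j\sum_{r\ge j}4^{j+1}(32e^{-\beta})^r\le8(512e^{-\beta})^j\le8\cdot40^{-j}.
\end{equation}

Let $\T\ne\T_0$, and let $D$ be the non-empty set of edges of $\T_0$ whose splits are not in $\T$. We examine the contribution of each split of $\T'$ to $L(\T',\T)-L(\T',\T_0)$.

An edge outside the clusters keeps its split. It contributes at least $1$ if it lies in $D$, and $0$ otherwise. An edge in a cluster $F$ of size $j$ has a split that is constant on each of the $j+3$ parts. Let $Y$ contain one leaf from each part. The score of this split on $\T_0$ equals the score of its restriction on $\T_0|Y$, which is at most $(j+3)/2\le j+1$. So the split contributes at least $-j$. If $F$ is disjoint from $D$, then $\T|Y=\T_0|Y$; as deleting leaves cannot increase a parsimony score, the split then contributes at least $0$.

Charging each cluster that meets $D$ to one of its edges in $D$, and using (\ref{peierls}), we find that
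$$\mu(\T)-\mu(\T_0)\ge\sum_{x\in D}\big(\PP[J_x=0]-\EE[J_x^2]\big)\ge|D|\Big(1-8\sum_{j\ge1}(1+j^2)40^{-j}\Big)\ge\frac{|D|}2.$$
Thus $\T_0$ is the only minimiser of $\mu$.
\end{proof}

\section{Technical remarks}

{\em Overlapping taxon sets.}

\noindent Our negative results use equal taxon sets, which is a special case of the supertree problem. The results of Section~\ref{positive} extend to independent input trees on subsets $X_i$ of $X$, generated from $\T_0|X_i$ with parameters $\beta_i$ that satisfy the stated bounds. For this we need the covering property of \citet{sr}, that each set of four taxa lies in a proportion of the $X_i$ with positive lower limit. The $i$th input tree contributes $L(\T_i,\T|X_i)$ to the score of $\T$. When $\T|X_i\ne\T_0|X_i$, our proofs bound the expected advantage of $\T_0$ below by a positive number that depends only on $n$; otherwise the two trees have equal scores. The strong law for bounded independent variables then gives consistency.

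{\em The interval $(0,1)$.}

\noindent Multiplying $d$ by a constant divides $s_d(n)$ by that constant, so the form of the question that does not depend on units is whether $s_d(n)$ is bounded. It is unbounded for every metric that is at most a fixed multiple of $d_{\spr}$, and bounded for $d_{\nni}$. We have not determined whether the constant $10$ in Theorem~\ref{nni} can be lowered below $1$. The Robinson--Foulds metric is not bounded by a fixed multiple of $d_{\spr}$, and we make no claim about it.

\section{Discussion}

The inconsistency found by \citet{sr} was obtained by perturbing the uniform distribution, and might have been dismissed as a feature of very small $\beta$. Under SPR or TBR error, it occurs for every fixed $\beta$, on almost every sufficiently large tree. The data do determine the true tree in these cases, since $\T_0$ is the most probable input tree and ML is consistent. The difficulty is that the MRP score rewards the formation of cherries more than it rewards the correct placement of taxa.

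The comparison with NNI shows that the type of error matters as well as its amount. When $\beta$ is a large constant, NNI errors stay in small clusters, and the splits between the clusters support the true tree. A single SPR move can carry a subtree to any part of the tree, and there are enough such moves to outweigh any fixed penalty.

Our lower bounds are asymptotic, and they do not say how many taxa are needed before the effect is seen in practice. We have not tried to optimise the exponents. It would be interesting to know whether $s_d(n)/\log n$ converges. Any limit lies between $\frac1{65}$ and $3$ for SPR, and between $\frac1{65}$ and $4$ for TBR.

\section{Appendix: The splits of a smooth random tree resemble random subsets}

The following result does not involve parsimony, and so it may also apply to other methods that score a tree one split at a time. For a function $f$ on the subsets of $X$, write
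$$\nabla_uf(A)=f(A\cup\{u\})-f(A-\{u\}).$$
Given a partition of $X$ into {\em blocks} $Y_1,Y_2,\ldots$, we say that $f$ is {\em additive} if it has the form $f(A)=\sum_if_i(A\cap Y_i)$.

\begin{proposition}\label{equi}
Suppose that $\PP$ is $K$--smooth, that every block has size at most $m$, and that $f$ is additive with $|\nabla_uf|\le1$ for all $u$. For $0<\eta\le1$, call $A$ atypical if $|f(A)-\bar f(|A|/n)|>\eta n$. Then
$$\frac1{n^2}\sum_{A\text{ atypical}}w(A)|A|(n-|A|)=O(K^3m\eta^{-6}).$$
\end{proposition}

The idea is as follows. If we cut the edge of an atypical split and rejoin the two pieces at random, the new edge has a good chance of being a strict local maximum of a suitable function along a path. A path has few such maxima, so by smoothness it can have few atypical splits. We construct the function by the generator form of Stein's method \citep{barbour}, and find the places at which to rejoin by the stopping argument used for the dyadic maximal inequality.

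\begin{proof}
Fix distinct leaves $a,b$, and let $\Ch$ again be the chain of sides of $\T'$ that contain $a$ but not $b$. It suffices to show that the expected number of atypical members of $\Ch$ is $O(K^3m\eta^{-6})$, and then to sum over $(a,b)$. Put
$$t=\frac{\eta^2n}{512Km}.$$
If $t<1$, then $|\Ch|<n<512Km\eta^{-2}$ and there is nothing to prove, so assume that $t\ge1$. By (\ref{trivial}), an atypical set and its complement both have size greater than $\eta n/2\ge256/\eta$.

\medskip
{\em Step 1: a small family of functions.} For $r\in[0,1]$ and $\tau\ge0$, perturb a set $A$ as follows. Select each leaf independently with probability $1-e^{-\tau}$, and decide afresh whether each selected leaf belongs to the set, including it with probability $r$. Let $Q_\tau f(A)$ be the expected value of $f$ on the perturbed set. Then $\nabla_uQ_\tau f=e^{-\tau}Q_\tau\nabla_uf$, and
$$\frac{d}{d\tau}Q_\tau f(A)=-\sum_u(1_A(u)-r)\nabla_uQ_\tau f(A).$$
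Therefore, $h_r=\int_0^\infty(Q_\tau f-\bar f(r))\,d\tau$ is additive, has $|\nabla_uh_r|\le1$, and satisfies
\begin{equation}\label{stein}
\sum_u(1_A(u)-r)\nabla_uh_r(A)=f(A)-\bar f(r).
\end{equation}
Let $\mathcal H$ consist of the functions $A\mapsto\pm h_r(A)-\lambda|A|$, where $r\in[0,1]$ is an integer multiple of $\eta/4$ and $\lambda\in[-1,1]$ is an integer multiple of $\eta$. Then $|\mathcal H|=O(\eta^{-2})$, and each $\Phi\in\mathcal H$ is additive with $|\nabla_u\Phi|\le2$.

Let $A$ be atypical, put $p=|A|/n$, and choose an allowed $r$ with $|r-p|\le\eta/4$. Coupling the two random subsets shows that $|\bar f(r)-\bar f(p)|\le\eta n/4$. Replacing the factor $1_A(u)-r$ in (\ref{stein}) by $1_A(u)-p$ changes the sum by at most $\eta n/4$. Hence
$$\Big|\sum_u(1_A(u)-p)\nabla_uh_r(A)\Big|>\frac{\eta n}2.$$
This sum is $p(1-p)n$ times the difference between the averages of $\nabla_uh_r(A)$ over $u\in A$ and over $u\notin A$. The two averages therefore differ by more than $2\eta$. Choose the sign of $h_r$ so that the first is the larger, and choose $\lambda$ between them, at distance at least $\eta/2$ from each. We obtain a function $\Phi_A\in\mathcal H$ for which the numbers
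$$z_u=\Phi_A(A)-\Phi_A(A\triangle\{u\})\in[-2,2]$$
have average at least $\eta/2$ over $A$, and also over $X-A$. Note that $\Phi_A$ does not depend on $\T'$.

\medskip
{\em Step 2: leaves in the same block are rarely close together.} Fix an atypical $A$ with $a\in A$ and $b\notin A$. In this step and the next, we condition on $A$ being a side of $\T'$. By a {\em clade} we mean a side of $\T'|A$ that avoids $a$, or a side of $\T'|(X-A)$ that avoids $b$. Any two clades are nested or disjoint. A leaf is {\em crowded} if some clade of size at most $t$ contains both it and another leaf of its block.

Take distinct $u,v\in A-\{a\}$, and condition further on $\T'|(X-\{u\})$. There are then $2|A|-3$ possible positions for $u$, namely the edges of the pendant subtree on $A-\{u\}$. The resulting trees are pairwise one SPR move apart, so each position has probability at most $K/(2|A|-3)\le K/|A|$.

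Suppose that $u$ and $v$ lie in a common clade of size at most $t$. Consider the largest side of $\T'|(A-\{u\})$ that contains $v$, avoids $a$ and has size at most $t-1$. This side is determined by the conditioning. In $\T'|A$, the leaf $u$ must be attached to one of the at most $2t-3$ edges of the pendant subtree on this side. Each edge of $\T'|(A-\{u\})$ corresponds to one position for $u$, except for the edge to which $X-A$ is attached, which corresponds to three. Hence $u$ and $v$ lie in such a clade with probability at most $2Kt/|A|$.

The expected number of crowded leaves in $A$ is thus at most $2Kmt$. By Markov's inequality, this number exceeds $\eta|A|/32$ with probability at most
$$\frac{64Kmt}{\eta|A|}\le\frac{128Kmt}{\eta^2n}=\frac14.$$
The same argument applies to $X-A$. So, with probability at least $\frac12$, the fraction of crowded leaves is at most $\eta/32$ in both $A$ and $X-A$. Call this event $G$. It depends only on $\T'|A$ and $\T'|(X-A)$.

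\medskip
{\em Step 3: creating a local maximum.} For $\Phi\in\mathcal H$, call $B\in\Ch$ a {\em $\Phi$--peak} if $\Phi(B)>\Phi(B')$ for every other $B'\in\Ch$ whose size is within $t$ of $|B|$. We claim that
\begin{equation}\label{peak}
\PP[A\text{ is a $\Phi_A$--peak}\mid A\in\Ch]\ge\frac{\eta^2}{512K^2}.
\end{equation}

Fix $\T'|A$ and $\T'|(X-A)$ so that $G$ holds. Put $y_u=z_u-4$ if $u$ is crowded, and $y_u=z_u$ otherwise, and write $y(S)=\sum_{u\in S}y_u$. For every clade $S$ of size at most $t$,
\begin{equation}\label{linear}
\Phi_A(A)-\Phi_A(A\triangle S)\ge y(S).
\end{equation}
Indeed, the left side is a sum over blocks. A block that meets $S$ in one leaf $u$ contributes $z_u\ge y_u$. A block that meets $S$ in $j\ge2$ leaves contributes at least $-2j$, while each of these leaves is crowded and so has $y_u\le-2$.

Call a leaf other than $a$ or $b$ {\em good} if $y(S)>0$ for every clade $S$ that contains it. Since $G$ holds and $\eta|A|\ge16$,
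$$y(A-\{a\})\ge\frac{\eta|A|}2-2-\frac{\eta|A|}8\ge\frac{\eta|A|}4.$$
The leaves of $A-\{a\}$ that are not good are partitioned by the maximal clades in $A$ with $y(S)\le0$, so their $y$--values have a non-positive sum. As $y_u\le2$, there are at least $\eta|A|/8$ good leaves in $A$. Likewise, there are at least $\eta(n-|A|)/8$ in $X-A$.

Given the two restrictions, $\T'$ is formed by joining an edge of one to an edge of the other. There are fewer than $4|A|(n-|A|)$ ways to do this, and any two of the resulting trees are at most two SPR moves apart. Each therefore has conditional probability at least $1/(4K^2|A|(n-|A|))$. So, with conditional probability at least $\eta^2/(256K^2)$, the joined edges are the pendant edges of good leaves $u\in A$ and $v\notin A$.

In that case, every other member of $\Ch$ is either $A-S$ for a clade $S$ containing $u$, or $A\cup S$ for a clade $S$ containing $v$. By (\ref{linear}), $A$ is a $\Phi_A$--peak. Since $G$ has probability at least $\frac12$, this proves (\ref{peak}).

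\medskip
Finally, the sizes of two different $\Phi$--peaks differ by more than $t$, so $\Ch$ has at most $n/t+1\le2n/t$ peaks for each $\Phi\in\mathcal H$. Multiplying (\ref{peak}) by $w(A)$ and summing over $A$ gives
$$\sum_{\substack{A\text{ atypical}\\ a\in A,\ b\notin A}}w(A)\le\frac{512K^2}{\eta^2}\cdot|\mathcal H|\cdot\frac{2n}t=O(K^3m\eta^{-6}),$$
as required.
\end{proof}

\end{document}
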